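\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\Huge Minimax Structural Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth projected density estimation passes the sample through a structural filter, such as a histogram that factorises over a graph, before projecting it onto a mixture class. We ask how much variance any such filter can remove. We treat two-layer Bayesian networks with $\beta$-H\"older factors in which two responses share at most one $p$-dimensional covariate. For all but finitely many $\beta$ we find the exact local asymptotic minimax variance, over all estimators, of the mean of every bounded function. It is the classical information bound plus the variance of each interaction whose cost is below one. A response contributes $2\beta/(2\beta+p)$ to this cost, or $2\beta/p$ if it is needed to guard a cut of the network. The optimal filter combines U-statistics with a search in cut norm. On some networks the minimax variance is zero, yet no U-statistic of order up to a power of the sample size improves on the sample mean. If noisy 3-XOR is hard, neither does any polynomial time estimator.
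\end{abstract}

\section{Introduction}

A conditional independence graph is usually brought into density estimation to improve a rate of convergence, but it can also help when the rate is already parametric. Battey and Liu \cite{BL} project a pilot estimate onto a class of mixtures by least squares. In their simulations, a histogram that factorises over the true graph gives a better projection than an unrestricted histogram, although the projection does not preserve the graph. They call the pilot a structural filter. For a fixed weight and a fixed dictionary, the projection depends on the pilot through finitely many integrals, which sample means already estimate at rate $n^{-1/2}$. The benefit of the filter then lies in the constant, and it is natural to ask for the best constant.

Semiparametric theory offers a candidate, the information bound of the graphical model \cite{RS,PS}. We show that this is the right answer for smooth densities, and we find its replacement for rough ones. As smoothness decreases, the interactions that the graph excludes return to the bound, at thresholds determined by the cuts of the network. On networks with cycles, the answer over all estimators can differ from the answer over U-statistics, which are the standard tool for rough functional estimation. Table \ref{tabGap} shows the difference in one example.

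\begin{table}[ht]
\centering
\caption{Local minimax variance in the example of Section \ref{secDisc}, which has $m\geq4$ responses. The sample mean has variance $1$.}\label{tabGap}
\medskip
\begin{tabular}{lccc}
\toprule
Estimators & $\beta<\frac{p}{2m-2}$ & $\frac{p}{2m-2}<\beta<\frac{3p}{4m}$ & $\frac{3p}{4m}\leq\beta<\frac p4$\\
\midrule
All & 1 & 0 & 0\\
Of order $n^{\delta}$, $\delta$ small & 1 & 1 & 1\\
Polynomial time, if 3-XOR is hard & 1 & 1 & not determined\\
\bottomrule
\end{tabular}
\end{table}

\section{Minimax structural filter}

\subsection{Notation}

We observe $n$ independent copies $Y_\nu=(X_\nu,Z_\nu)$ of $Y=(X,Z)$, with law $P$ and empirical measure $P_n$. The vector $Z$ consists of $d$ \emph{covariates}, each in $[0,1]^p$, and $X$ consists of $m$ \emph{responses}, each in $[0,1]$. Response $j$ has a known set $\pa(j)$ of parent covariates, and the density is
\begin{equation}\label{eqModel}
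f(x,z)=\prod_{v=1}^{d}f_v(z_v)\prod_{j=1}^{m}f_j(x_j\mid z_{\pa(j)}).
\end{equation}
Fix $\beta>0$ and $L>1$, and put $\gamma=p/(2\beta)$. Let $\cF$ be the class of densities \eqref{eqModel} whose factors take values in $[1/L,L]$ and have $\beta$-H\"older norm at most $L$. It is compact in the uniform norm. For a centre $f_0$, put $\cF_\rho=\{f\in\cF:\|f-f_0\|_\infty\leq\rho\}$.

For a set $A$ of responses, write $\pa(A)=\bigcup_{j\in A}\pa(j)$ and $A_v=\{j\in A:v\in\pa(j)\}$. Let $E$ be a set of covariates disjoint from $\pa(A)$. The space $\mathcal H_{A,E}\subset\LL_2(P)$ consists of the functions of $(x_A,z_{\pa(A)},z_E)$ that integrate to zero in $x_j$ against $f_j$ for each $j\in A$, and in $z_v$ against $f_v$ for each $v\in E$. These spaces are orthogonal and sum to $\LL_2(P)$. This follows from an analysis of variance in $X$ given $Z$, followed by one in the covariates outside $\pa(A)$. We write $g_{A,E}$ for the projection of $g$ onto $\mathcal H_{A,E}$, and $g_A=g_{A,\emptyset}$. The classical information bound for $Pg$ is
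\[
V_0(f,g)=\sum_vPg_{\emptyset,\{v\}}^2+\sum_jPg_{\{j\}}^2 .
\]

\subsection{Motivation for the filter}

Let $Q$ be a fixed measure with bounded density $q$ on the sample space. Let $\phi_1,\dots,\phi_S$ be bounded mixture components, linearly independent in $\LL_2(Q)$, and put $\phi_\pi=\sum_s\pi_s\phi_s$. The least squares projection of a pilot measure $\mu$ has weights
\begin{equation}\label{eqProj}
\pi(\mu)=\operatorname*{argmin}_{\pi\in\Delta^S}\Bigl\{\int\phi_\pi^2\,dQ-2\int\phi_\pi q\,d\mu\Bigr\},
\end{equation}
where $\Delta^S$ is the unit simplex. We therefore judge a filter by how well it estimates $Pg$ for bounded $g$.

\begin{example}\label{exStar}
In the \emph{star network}, all responses have the same single parent. The case $m=2$ is the model $f_{X|Z}f_{X'|Z}f_Z$ that motivates the graphical histogram of \cite{BL}. The five-dimensional simulation there also has the form \eqref{eqModel}.
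\end{example}

\begin{example}\label{exPair}
In the \emph{pair network}, there is one covariate for each pair of responses, and it is a parent of those two responses only.
\end{example}

The quantity that separates these examples is the following. Call two responses adjacent if they share a parent.

\begin{definition}\label{defCost}
Let $A$ be a connected set of at least two responses, and let $v\in\pa(A)$. The \emph{branches} at $v$ are the connected components of $A$ when adjacency through $v$ is disregarded. If there are at least two, $v$ is a \emph{cut covariate}. A set $M\subseteq A$ \emph{guards} $A$ if, for each cut covariate $v$, each branch at $v$ meets $M\cap A_v$. Let $\kappa(A)$ be the least size of such a set. The \emph{cost} of $A$ is
\[
c(A)=\kappa(A)\,\frac{2\beta}{p}+\{|A|-\kappa(A)\}\,\frac{2\beta}{2\beta+p}
=\frac{\kappa(A)}{\gamma}+\frac{|A|-\kappa(A)}{\gamma+1}.
\]
\end{definition}

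In the star network $\kappa(A)=|A|$. In the pair network $\kappa(A)=0$ whenever $|A|\geq3$. With sums over connected sets of at least two responses, define
\[
V^-(f,g)=V_0(f,g)+\sum_{c(A)<1}Pg_A^2,\qquad V^+(f,g)=V_0(f,g)+\sum_{c(A)\leq1}Pg_A^2 .
\]
These agree except at finitely many \emph{critical} values of $\beta$, those at which some cost equals one.

\subsection{Construction of the filter}\label{secCons}

We \emph{retain} the pairs $(\emptyset,\emptyset)$, $(\emptyset,\{v\})$ and $(\{j\},\emptyset)$, together with the pairs $(A,\emptyset)$ for which $A$ is connected and $c(A)\leq1$. All other pairs $(A,E)$ are \emph{removable}. Let $g_f^+$ be the sum of the retained components of $g$. It has mean $Pg$ and variance $V^+(f,g)$.

The space $\mathcal H_{A,E}$ is the closed span of the linearly independent functions
\begin{equation}\label{eqW}
W_f=\prod_{j\in A}\{\varphi_j(x_j)-u_j(z)\}\prod_{v\in\pa(A)}\psi_v(z_v)\prod_{v\in E}\{\psi_v(z_v)-P\psi_v\},
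\qquad u_j=\int\varphi_jf_j\,dx_j .
\end{equation}
Here $\varphi_j$ and $\psi_v$ range over the cosine bases of $[0,1]$ and $[0,1]^p$, and those inside braces are non-constant. Each $W_f$ would be a control variate if $f$ were known.

\begin{proposition}\label{propControl}
Assume Condition \ref{condNet} below. For each function \eqref{eqW} with $(A,E)$ removable, there is a uniformly bounded statistic $\zeta$ such that $\sup_{f\in\cF}n\EE_f(\zeta-P_nW_f)^2\to0$.
\end{proposition}

List these functions in a sequence. Let $\mathbf W_f$ be the vector of the first $N$, let $\Sigma_f$ be its covariance matrix under $f$, and let $\boldsymbol\zeta$ be the corresponding statistics. With the preliminary estimate $\widetilde f\in\cF$ of Appendix \ref{appA}, the filter is the signed measure
\begin{equation}\label{eqFilter}
\widehat P(dy)=P_n(dy)-\boldsymbol\zeta^{T}\Sigma_{\widetilde f}^{-1}\mathbf W_{\widetilde f}(y)\,\widetilde f(y)\,dy .
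\end{equation}
It has mass one, and depends on neither $g$ nor $f_0$.

\subsection{Statistical properties of the filter}

\begin{condition}\label{condNet}\emph{[on the network].}
Distinct responses share at most one parent.
\end{condition}

\begin{condition}\label{condCentre}\emph{[on the centre].}
The factors of $f_0$ satisfy the bounds defining $\cF$ strictly.
\end{condition}

Condition \ref{condNet} does not limit the number of parents or children of a node, and it allows cycles through three or more responses.

\begin{theorem}\label{thmUpper}
Under Condition \ref{condNet}, there is a sequence $N=N_n\to\infty$ such that, for every bounded measurable $g$,
\[
\sup_{f\in\cF}n\EE_f(\widehat Pg-P_ng_f^+)^2\longrightarrow0 .
\]
In particular $n\EE_f(\widehat Pg-Pg)^2\to V^+(f,g)$ uniformly on $\cF$.
\end{theorem}

\begin{theorem}\label{thmLower}
Under Conditions \ref{condNet} and \ref{condCentre}, for every bounded measurable $g$ and every $\rho>0$,
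\[
\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\cF_\rho}n\EE_f(T-Pg)^2\geq V^-(f_0,g),
\]
where the infimum is over all estimators.
\end{theorem}

Since $V^+$ is continuous in $f$, the bounds meet as $\rho\downarrow0$. Thus at every non-critical $\beta$ \emph{the local asymptotic minimax variance is exactly $V^+(f_0,g)$, and \eqref{eqFilter} attains it}.

\begin{corollary}\label{corProj}
Assume Conditions \ref{condNet} and \ref{condCentre}, let $\beta$ be non-critical, and let all the weights $\pi(P_0)$ in \eqref{eqProj} be positive. Then each linear function of $\pi(\widehat P)$, such as the projected density at a point, is locally asymptotically minimax for the same function of $\pi(P)$.
\end{corollary}

If $\beta>p/4$, every cost exceeds one, so $V_0$ is attained however many parents a response has. Below $p/4$, an interaction of order $r\geq3$ returns to the bound at $\beta=p/(2r)$ in the star network and at $\beta=p/(2r-2)$ in the pair network. Thresholds can be irrational. Take the pair network on three responses and attach a fourth to one of them through a new covariate. The full set has $\kappa=2$, and its threshold is $\gamma=(3+\sqrt{17})/2$.

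That information bounds can be unattainable is known from Ritov and Bickel \cite{RB} and Robins and Ritov \cite{RR}. Young and Shah \cite{YS} study efficiency within a class of estimators that are robust to nuisance estimation. The closest results are those of Robins et al.\ \cite{R08,R09} and Liu et al.\ \cite{LMNR}. They identify a quarter of the dimension as the smoothness threshold for efficient estimation of functionals that are bilinear in two regression functions, and they give rates below it. This corresponds to $|A|=2$ here. Theorems \ref{thmUpper} and \ref{thmLower} give the constant below that threshold, for interactions of every order.

\begin{remark}
Our U-statistic corrections follow the method of \cite{R08}, and the cut norm is that of Frieze and Kannan \cite{FK}. The lower bound uses randomly signed bumps, as in \cite{BM,R09}. In the presence of cycles, many observations fall on each bump, so the usual argument from rare collisions is not enough. We combine it with the information percolation method of Polyanskiy and Wu \cite{PW}; see also \cite{AB}.
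\end{remark}

\section{Discussion}\label{secDisc}

The statistics $\zeta$ involve an exhaustive search over products of functions of single covariates. We now compare the filter with two classes of estimators that avoid such a search. Throughout the comparison we take the pair network with $m\geq4$, the centre $f_0\equiv1$, and
\[
g(x,z)=\prod_{j=1}^ma(x_j),\qquad a(x)=\sqrt2\cos(\pi x).
\]
The sample mean has variance one at $f_0$. By Theorem \ref{thmUpper}, the local minimax variance is zero whenever $\beta>p/(2m-2)$. Say that a sequence of estimators $T$ \emph{gains nothing} if, for every $\rho>0$,
\[
\liminf_{n\to\infty}\sup_{f\in\cF_\rho}n\EE_f(T-Pg)^2\geq1 .
\]

\subsection{Comparison to U-statistics}

An estimator has \emph{order $D$} if it is a sum of square integrable functions, each involving at most $D$ observations. The functions are otherwise arbitrary and may depend on $n$ and $f_0$.

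\begin{proposition}\label{propPoly}
Let $\beta<p/4$ and $0<\delta<(\gamma-2)/m$. Estimators of order $n^\delta$ gain nothing.
\end{proposition}

The smoothness that U-statistics need in order to use the graph is thus at least $(m-1)/2$ times what is needed in principle.

\subsection{Comparison to polynomial time estimators}

Let $\omega(1),\dots,\omega(k)$ be secret independent fair signs. A \emph{noisy 3-XOR sample} consists of independent uniform indices $i_1,i_2,i_3$ and the label $\omega(i_1)\omega(i_2)\omega(i_3)$, flipped with probability $1/4$. The following is an unproved hardness assumption of a standard type \cite{Fe,Al,ABW}. It is used only in Proposition \ref{propXOR}.

\begin{condition}\label{condXOR}\emph{[on computation].}
For each $\delta>0$, circuits of polynomial size have advantage $o(1)$ in distinguishing $\lfloor k^{3/2-\delta}\rfloor$ such samples from samples with independent fair labels.
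\end{condition}

\begin{proposition}\label{propXOR}
Assume Condition \ref{condXOR} and let $\beta<3p/(4m)$. Estimators computed in polynomial time from observations rounded to $O(\log n)$ bits gain nothing.
\end{proposition}

The mechanism is familiar from tensor estimation \cite{MR,BaM}, and Proposition \ref{propPoly} uses the low degree method \cite{KWB}. Here the dimension is fixed and the rate $n^{-1/2}$ is trivial to attain. What is hard to attain is the minimax constant.

\subsection{Limits of the results}

We do not determine the variance at critical $\beta$, or for covariates of unequal dimensions, or when Condition \ref{condNet} fails. The filter requires $\beta$ and $L$. Corollary \ref{corProj} concerns a fixed weight $Q$. The empirical weight preferred in \cite{BL} leads to a population criterion that is nonlinear in $f$, which is not covered.

\section{Numerical illustration}

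Take $m=8$, $f_0\equiv1$ and $g=\prod_j\{1+a(x_j)\}$. Then $P_0g_A^2=1$ for every $A$, and the sample mean has variance $255$. The exact minimax variances are as follows.

\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$\gamma$ & $(0,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$ & $(5,6)$ & $(6,7)$ & $(7,8)$ & $(8,\infty)$\\
\midrule
Star network & 8 & 36 & 92 & 162 & 218 & 246 & 254 & 255\\
Pair network & 8 & 92 & 162 & 218 & 246 & 254 & 255 & 255\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Further propositions}\label{appA}

Constants $C$ depend on neither $n$ nor $f\in\cF$. An event is \emph{likely} if its probability is $1-o(1/n)$ uniformly on $\cF$. An \emph{auxiliary sample} is a fresh group of $\lfloor n/\log n\rfloor$ observations.

From one auxiliary sample, form a histogram whose bin width is a small negative power of $n$. Let $\widetilde f$ be the nearest element of a finite $n^{-1}$-net of $\cF$ in the uniform norm. By Hoeffding's inequality there is a $\lambda>0$ for which $\|\widetilde f-f\|_\infty\leq n^{-\lambda}$ is likely. The factors are marginals or ratios of marginals, so they too are within $Cn^{-\lambda}$.

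Fix a small $\eta$ with $1/\eta$ an integer. For $\ell\in\{0,\eta,\dots,1-\eta\}$, take nested dyadic partitions of $[0,1]^p$ with $\asymp n^\ell$ cells. Let $\cV_\ell$ be the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cell, and put $\cV_{-\eta}=\{0\}$. The $\LL_2(f_v)$ projection onto $\cV_\ell$ has a kernel that is bounded by $Cn^\ell$ and vanishes unless its arguments share a cell. Let $\Pi_\ell$ be the tensor product of these projections over $\pa(j)$, with range $\cV_\ell^\otimes$. It is bounded on $\LL_\infty$, and Taylor's theorem gives $\|u-\Pi_\ell u\|_\infty\leq Cn^{-\ell/(2\gamma)}$ on H\"older balls. Put
\[
D_\ell=\Pi_\ell-\Pi_{\ell-\eta}\ \ (\ell<1),\qquad D_1=I-\Pi_{1-\eta},\qquad e_\ell=\min\{n^{-\lambda},n^{-(\ell-\eta)/(2\gamma)}\}.
\]
The \emph{cut norm} is $\|u\|_\square=\sup|P\{u\prod_{v\in\pa(j)}t_v(z_v)\}|$, where the supremum is over all measurable $t_v$ with $|t_v|\leq1$.

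\begin{proposition}\label{propCut}
Let $u_j$ be as in \eqref{eqW}. From finitely many auxiliary samples one can construct a uniformly bounded $\widehat u_j(z_{\pa(j)})$ such that, with $\delta_j=u_j-\widehat u_j$, it is likely that
\[
\|D_\ell\delta_j\|_\infty\leq Ce_\ell\quad(\ell\leq1),\qquad\|D_\ell\delta_j\|_\square^2\leq Cn^{\ell+\eta-1}\quad(\ell<1).
\]
\end{proposition}

\begin{proof}
Start from $\widehat u_j=\int\varphi_j\widetilde f_j\,dx_j$, which satisfies the first bounds. For $\ell=1-\eta,\dots,0$ in turn, we add a function $w\in\cV_\ell^\otimes$ with $\|w\|_\infty\leq Ce_\ell$. This leaves $D_{\ell'}\delta_j$ unchanged for $\ell'>\ell$. Since $e_\ell$ is non-increasing, it also preserves the first bounds, with larger known constants.

At step $\ell$, let $R=\varphi_j-\widehat u_j$ be the current residual. Take an auxiliary sample with empirical measure $P'$, and let $P''$ be the product of its empirical covariate marginals. A \emph{test} is a product $t=\prod_vt_v$ with $t_v\in\cV_\ell$ and $|t_v|\leq1$. With $\tau=n^{(\ell-1)/2}\log n$, it is likely that
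\[
|(P'-P)(Rt)|\leq C\tau,\qquad|(P''-P)(wt)|\leq C\tau\|w\|_\infty
\]
for all tests $t$ and all $w\in\cV_\ell^\otimes$. Indeed, the first expression is a multilinear form on spaces of dimension $O(n^\ell)$, so Hoeffding's inequality applies on a net of size $\exp\{O(n^\ell)\}$. For the second, replace one marginal at a time. With the other covariates fixed, $wt$ lies in a fixed space of piecewise polynomials of dimension $O(n^\ell)$, and the same net argument applies.

Choose $w\in\cV_\ell^\otimes$ and $w'\in\cV_{\ell-\eta}^\otimes$, with $\|w\|_\infty\leq Ce_\ell$ and $\|w'\|_\infty\leq C$, to minimise
\[
\sup_t|P'(Rt)-P''\{(w+w')t\}|
\]
to within $\tau$. The feasible pair $(D_\ell\delta_j,\Pi_{\ell-\eta}\delta_j)$ has value $O(\tau)$. Hence $|P\{(\delta_j-w-w')t\}|\leq C\tau$ for all tests. Now $D_\ell$ is self-adjoint, annihilates $w'$, and maps every bounded product $\prod_vt_v$ to a difference of two bounded multiples of tests. So $\|D_\ell(\delta_j-w)\|_\square\leq C\tau$.
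\end{proof}

The next result adapts the erasure comparison of \cite{PW} so that a single parity is revealed. For a sign vector $\sigma$, write $\sigma_F=\prod_{j\in F}\sigma_j$.

\begin{proposition}\label{propErase}
Let $\vartheta$ be a fair sign, jointly distributed with $\sigma^1,\dots,\sigma^n\in\{\pm1\}^A$. Given these, let the $X_\nu$ be independent, with densities $\sum_{F\subseteq A}b_{\nu,F}(x)\sigma_F^\nu\geq1/C_0$ on $[0,1]^m$. For $F\neq\emptyset$, let $\pi_F\geq2^{|A|+1}C_0\max_\nu\|b_{\nu,F}\|_\infty^2$, and suppose $\sum_{F\neq\emptyset}\pi_F\leq1$. Independently give each $\nu$ the type $F_\nu=F$ with probability $\pi_F$, and the empty type otherwise. Then the mutual informations satisfy
\[
I(\vartheta;X_1,\dots,X_n)\leq I\bigl(\vartheta;(F_\nu,\sigma^\nu_{F_\nu})_{\nu\leq n}\bigr).
\]
\end{proposition}

\begin{proof}
Let $\mu,\mu'$ be two laws for $\sigma^\nu$, and let $\mu_F,\mu'_F$ be the induced laws of $\sigma_F^\nu$. We bound Kullback--Leibler divergence by $\chi^2$ and then use the Cauchy--Schwarz and Pinsker inequalities. The divergence between the two laws of $X_\nu$ is at most
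\[
2^{|A|}C_0\sum_{F\neq\emptyset}\|b_{\nu,F}\|_\infty^2(\mu\sigma_F-\mu'\sigma_F)^2\leq\sum_{F\neq\emptyset}\pi_F\KL(\mu_F\|\mu_F').
\]
The right side is the divergence between the two laws of $(F_\nu,\sigma^\nu_{F_\nu})$. Let $O$ denote the outputs for all other indices. Take for $\mu$ and $\mu'$ the laws of $\sigma^\nu$ given $(\vartheta,O)$ and given $O$. Averaging gives $I(\vartheta;X_\nu\mid O)\leq I(\vartheta;F_\nu,\sigma^\nu_{F_\nu}\mid O)$. By the chain rule, the outputs can be replaced one at a time.
\end{proof}

\section{Proofs}

\subsection{Definitions and preliminary lemmata}

\begin{lemma}\label{lemU}
Fix a tree on $\{1,\dots,r\}$ whose edges are labelled by covariates, and a dyadic partition with $k\asymp n^{1-\eta}$ cells. Suppose that
\[
|H(Y_1,\dots,Y_r)|\leq C\prod_{\text{edges }(\nu,\nu';v)}k\,1\{Z_{\nu,v}\text{ and }Z_{\nu',v}\text{ share a cell}\},
\]
and that $\|\EE(H\mid Y_\nu)\|_\infty=o(1)$ for each $\nu$. Then the U-statistic with kernel $H$ has variance $o(1/n)$.
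\end{lemma}

\begin{proof}
Let $H_J=\EE(H\mid Y_\nu,\nu\in J)$. Integrating out leaves successively gives $\EE|H_J|\leq C$. Next, delete $|J|-1$ edges so that each component contains exactly one element of $J$. Bound the deleted factors by $k$ and integrate towards those elements, which gives $\|H_J\|_\infty\leq Ck^{|J|-1}$. By Hoeffding's decomposition, the variance is at most $C\sum_{J\neq\emptyset}n^{-|J|}\EE H_J^2=o(1/n)+O(k/n^2)$.
\end{proof}

\begin{definition}\label{defSigns}
Fix a connected set $A$ with $|A|\geq2$, an element $j_0\in A$, a set $M\subseteq A$ and a sign $\vartheta$. Take a \emph{coarse} dyadic partition of $[0,1]^p$ with $k$ cells and a \emph{fine} one with $K\geq k$ cells. For each $v\in\pa(A)$ and each coarse cell, draw signs $(\omega_{j,v})_{j\in A_v}$ uniformly subject to having product one. For each fine cell, draw $(\omega'_{j,v})_{j\in A_v\cap M}$ in the same way, and set $\omega'_{j,v}=1$ for $j\notin M$. All draws are independent. The \emph{hidden signs} are
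\[
\sigma_j(z)=\vartheta^{1\{j=j_0\}}\prod_{v\in\pa(j)}\omega_{j,v}(z_v)\,\omega'_{j,v}(z_v),\qquad\text{so that }\sigma_A\equiv\vartheta .
\]
A set $\cS$ of observations with types $F_\nu\subseteq A$ is \emph{balanced} if the following holds for every $v$. The sum modulo two of the indicators $1_{F_\nu}$, over those $\nu\in\cS$ with $Z_{\nu,v}$ in a given cell, is constant on $A_v$ for each coarse cell and constant on $A_v\cap M$ for each fine cell.
\end{definition}

By orthogonality of characters,
\begin{equation}\label{eqChar}
\EE_\omega\prod_{\nu\in\cS}\sigma_{F_\nu}(Z_\nu)=\vartheta^{\#\{\nu\in\cS:\,j_0\in F_\nu\}}\,1\{\cS\text{ is balanced}\}.
\end{equation}
We call $\cS$ \emph{odd} if the exponent is odd.

To smooth the signs, we use cutoffs $\chi_j(z_{\pa(j)})\in[0,1]$. Let $h_j$ be the side of the fine cells if $j\in M$, and of the coarse cells otherwise. The function $\chi_j$ vanishes near the boundaries of these cells and equals one at distance more than $h_j/\log n$ from them. It can be chosen so that $\chi_j\sigma_j$ has H\"older norm $O\{(h_j^{-1}\log n)^\beta\}$. Note that $\chi_j\to1$ in $\LL_2$.

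\begin{lemma}\label{lemParity}
Let $M$ guard $A$, and let $0<\epsilon_j\leq1$ satisfy $\prod_{j\in A}\epsilon_j^2=1/n$. Suppose that $n\max_j\epsilon_j^2=o(k)$ and $n=o(K)$. Assign types independently of each other and of the covariates, with probabilities $\pi_F\leq C\prod_{j\in F}\epsilon_j^2$ and $\pi_A=o(1/n)$. Then, with probability tending to one, there is no odd balanced set.
\end{lemma}

\begin{proof}
Discard the observations of empty type. Form a bipartite graph by joining each remaining observation to its coarse cell for every $v\in\pa(A)$. In a cycle, the two cells next to an observation belong to different covariates. So the expected number of cycles through $r\geq2$ observations is at most $(Cn\max_j\epsilon_j^2/k)^r$, and the graph is a forest with probability tending to one. Assume that it is, and let $\cS$ be odd and balanced.

Fix $\nu\in\cS$ and $v\in\pa(A)$. Restrict the forest to $\cS$ and delete the edge from $\nu$ to its $v$-cell. Let $\cS'$ be the set of observations still connected to $\nu$, and put $G=\sum_{\nu'\in\cS'}1_{F_{\nu'}}$ modulo two. For $w\neq v$, the set $\cS'$ contains all or none of the members of $\cS$ in each $w$-cell. Hence $G$ is constant on $A_w$, and therefore on each branch at $v$. Likewise $\cS'\setminus\{\nu\}$ contains all or none of the members in each $v$-cell, so $G+1_{F_\nu}$ is constant on $A_v$. It follows that \emph{$1_{F_\nu}$ is constant on the intersection of $A_v$ with each branch at $v$}.

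Consequently the sum over each \emph{fine} $v$-cell is constant on all of $A_v$. This is immediate if $v$ is not a cut covariate. If it is, it follows from balance, because every branch meets $A_v\cap M$.

Split $\cS$ into clusters connected by shared fine cells. The sum over a cluster is constant on every $A_v$, and hence on $A$. Some cluster is odd, so its types cover $A$. The expected number of such connected sets of size one is $n\pi_A=o(1)$. For size $r\geq2$, covering types have total probability at most $C^r/n$. Counting spanning trees bounds the expected number by
\[
\binom nr r^{r-2}\Bigl(\frac CK\Bigr)^{r-1}\frac{C^r}{n}\leq\Bigl(\frac{C'n}{K}\Bigr)^{r-1}.
\]
The sum over $r\geq2$ tends to zero.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{propControl}]
Work on the likely events of Appendix \ref{appA} and condition on the auxiliary samples. We may take $P_n$ to be based on the remaining $n-o(n)$ observations, since this changes $P_nW_f$ by $o(n^{-1/2})$ in $\LL_2$. Obtain $\widehat W$ from \eqref{eqW} by substituting $\widehat u_j$ for $u_j$ and $\int\psi_v\widetilde f_v$ for $P\psi_v$. Then $\|\widehat W-W_f\|_\infty\leq Cn^{-\lambda}$.

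It suffices to estimate $b=P\widehat W$ by some $\widehat b$ with mean squared error $o(1/n)$. Indeed, $\zeta=P_n\widehat W-\widehat b$ then satisfies
\[
\zeta-P_nW_f=(P_n-P)(\widehat W-W_f)+b-\widehat b .
\]
Truncating $\zeta$ at $\pm\sup_f\|W_f\|_\infty$ cannot increase the error, and it makes the contribution of the unlikely event $o(1/n)$.

Suppose first that $|E|$ plus the number of components of $A$ is at least two. Then $\widehat W=W'W''$, where the factors are independent and have means $O(n^{-\lambda})$. The U-statistic with kernel $W'(Y_1)W''(Y_2)$ is unbiased for $b$ and has variance $o(1/n)$. In the remaining case $E=\emptyset$, $A$ is connected, $|A|\geq2$ and $c(A)>1$. With $\psi=\prod_v\psi_v$, we have $b=P(\psi\prod_{j\in A}\delta_j)$.

\medskip\noindent\textbf{The block tree.}
Group together the responses that lie in the same branch at every covariate, and call the groups \emph{blocks}. Two members of $A_v$ lie in the same block exactly when they lie in the same branch at $v$. So the cut covariates are those with children in several blocks. Join each cut covariate to those blocks. The resulting graph is connected. It is a tree, since a cycle through $v$ would put two of its blocks in one branch at $v$. A set guards $A$ exactly when it meets $B\cap A_v$ for every edge $(B,v)$ of this tree.

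Let $\cV^*$ be defined like $\cV_{1-\eta}$, but with degree $m\lceil\beta\rceil$. Let $\Pi_v^*$ be the $\LL_2(f_v)$ projection onto $\cV^*$, and let $\mathcal K_v$ be the reproducing kernel of $\cV^*$ in $\LL_2(\widetilde f_v)$. Put $T_vu=\int\mathcal K_v(\cdot,z)u(z)f_v(z)\,dz$. Then $T_v(I-\Pi_v^*)=0$, and $I-T_v$ maps $\cV^*$ to itself with $\LL_\infty$ norm $O(n^{-\lambda})$. For a fixed integer $J>1/\lambda$, it follows that
\begin{equation}\label{eqNeumann}
(I-T_v)^J=I-\Pi_v^*+O(n^{-1})
\end{equation}
as operators on $\LL_\infty$. Letting $T_v$ act on the variable $z_v$, define
\[
\Gamma=P\Bigl[\psi\prod_B\Bigl\{\prod_{v:\,(B,v)\text{ an edge}}(I-T_v)^J\prod_{j\in B}\delta_j\Bigr\}\Bigr].
\]
We show that $b-\Gamma$ has an unbiased estimator $\widehat b$ with variance $o(1/n)$, and that $n\Gamma^2\to0$.

\medskip\noindent\textbf{Control over $b-\Gamma$.}
Expand the powers, so that each edge $(B,v)$ carries some $T_v^i$. The term with all $i=0$ is $b$. In any other term, delete the edges with $i\geq1$ and assign one observation to each remaining component of the tree. At that observation evaluate $\varphi_j-\widehat u_j$ for the responses in the component, and $\psi_v$ for the covariates in it. A covariate that is not a cut belongs with its block. Replace each deleted edge by a chain of $i$ kernels $\mathcal K_v$, passing through $i-1$ further observations.

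Since the covariates are independent, and the responses are independent given them, the product $H$ of these factors is unbiased for the term. Its kernels form a tree, as in Lemma \ref{lemU}. At least two observations carry responses. Integrating out the responses of one of them produces a factor $\delta_j=O(n^{-\lambda})$, so $\|\EE(H\mid Y_\nu)\|_\infty=O(n^{-\lambda})$ for each $\nu$. Lemma \ref{lemU} now gives $\widehat b$.

\medskip\noindent\textbf{Control over $\Gamma$.}
By \eqref{eqNeumann}, we may replace $(I-T_v)^J$ by $I-\Pi^*_v$. Write $\delta_j=\sum_\ell D_\ell\delta_j$, and let $\Gamma'$ be one of the finitely many resulting terms, with levels $(\ell_j)_{j\in A}$. If $\ell_j<1$ for all $j\in B\cap A_v$, the product over $B$ lies in $\cV^*$ as a function of $z_v$, and is annihilated. So $\Gamma'=0$ unless $\{j:\ell_j=1\}$ guards $A$. We may therefore assume that at least $\kappa=\kappa(A)$ levels equal one.

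Let $\ell=\ell_{j_*}$ be the smallest level, and put $\ell^*=\gamma/(\gamma+1)$. If $\ell\geq\ell^*$, the uniform bounds of Proposition \ref{propCut} give
\begin{equation}\label{eqHigh}
n\Gamma'^2\leq Cn^{1-c(A)+m\eta/\gamma}.
\end{equation}

Suppose that $\ell<\ell^*$, and let $B_*$ be the block of $j_*$. Integrate out the covariates outside $\pa(B_*)$. Because the blocks form a tree, $\psi$ and the other blocks become a product of functions of single covariates. The self-adjoint operators $I-\Pi_v^*$ attached to $B_*$ can be moved onto these functions. Now fix the covariates outside $\pa(j_*)$. By Condition \ref{condNet}, every factor other than $D_\ell\delta_{j_*}$ depends on at most one remaining covariate. Hence
\[
|\Gamma'|\leq C\|D_\ell\delta_{j_*}\|_\square\prod_{j\neq j_*}\|D_{\ell_j}\delta_j\|_\infty .
\]
Proposition \ref{propCut} then gives
\begin{equation}\label{eqLow}
n\Gamma'^2\leq Cn^{\min\{\Lambda(\ell),\,\ell-2\lambda\}+(1+m/\gamma)\eta},\qquad
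\Lambda(\ell)=\ell-\frac{\kappa+(|A|-1-\kappa)\ell}{\gamma}.
\end{equation}
The function $\Lambda$ is affine, with $\Lambda(0)\leq0$ and $\Lambda(\ell^*)=1-c(A)<0$. Thus $\Lambda(\ell)\leq-\{c(A)-1\}\ell$, and the minimum in \eqref{eqLow} is at most $-\lambda\min\{1,c(A)-1\}$. Since $\lambda$ does not depend on $\eta$, both \eqref{eqHigh} and \eqref{eqLow} tend to zero when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmUpper}]
Fix $N$ and put $\mathbf b_f=\Sigma_f^{-1}P(g\mathbf W_f)$. This is bounded and uniformly continuous on the compact set $\cF$, uniformly over $\|g\|_\infty\leq1$. Since $\widehat Pg=P_ng-\mathbf b_{\widetilde f}^T\boldsymbol\zeta$, Proposition \ref{propControl} gives
\[
\sup_{\|g\|_\infty\leq1}\ \sup_{f\in\cF}n\EE_f\{\widehat Pg-P_n(g-\mathbf b_f^T\mathbf W_f)\}^2\longrightarrow0 .
\]
This remains true if $N_n\to\infty$ slowly enough. For fixed $g$, the function $g-g_f^+-\mathbf b_f^T\mathbf W_f$ has mean zero. Its variance is continuous in $f$ and decreases to zero as $N\to\infty$. By Dini's theorem it does so uniformly, which completes the proof.
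\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLower}]
Consider functions of the forms
\[
\frac{\alpha(z_v)}{f_{0,v}},\qquad\frac{\alpha_j(x_j,z_{\pa(j)})}{f_{0,j}},\qquad\prod_{j\in A}\frac{\alpha_j(x_j,z_{\pa(j)})}{f_{0,j}}\quad\text{with }c(A)<1 .
\]
Here the numerators are smooth, $\int\alpha\,dz_v=0$ and $\int\alpha_j\,dx_j=0$. By cosine expansion, their span is dense in the sum of the spaces that contribute to $V^-(f_0,g)$. It is therefore enough to prove the lower bound $\{P_0(gs)\}^2/P_0s^2$ for each nonzero finite sum $s$ of such functions.

\medskip\noindent\textbf{The priors.}
Let $(s_i)$ be any finite list of functions of the three forms, and let $\vartheta=(\vartheta_i)$ be signs. For the first two forms, add $\vartheta_in^{-1/2}$ times the numerator to the corresponding factor of $f_0$. For the third form, take a smallest guarding set $M$. Let $c_j=1/\gamma$ for $j\in M$ and $c_j=1/(\gamma+1)$ otherwise, and put
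\[
\epsilon_j=n^{-c_j/\{2c(A)\}},\qquad k\asymp n^{\gamma/(\gamma+1)},\qquad K\asymp n\log n .
\]
Draw hidden signs with product $\vartheta_i$, independently for each $i$, and add $\epsilon_j\alpha_j\chi_j\sigma_j$ to $f_{0,j}$ for each $j\in A$. Since $c(A)<1$, these perturbations tend to zero in H\"older norm, and the conditions of Lemma \ref{lemParity} on $\epsilon_j$, $k$ and $K$ hold. The resulting density $f_{\vartheta,\omega}$ lies in $\cF_\rho$ for large $n$.

Define a second density $f^\circ_{\vartheta,\omega}$, with law $P^\circ_{\vartheta,\omega}$, which need not lie in the model. Use only the perturbations of the third form, and for each of them subtract $n^{-1/2}\vartheta_if_0s_i\prod_j\chi_j$ from the joint density. Under $f^\circ_{\vartheta,\omega}$, the covariates have the same law as under $f_0$. Uniformly in $\omega$, we have $\|f^\circ_{\vartheta,\omega}-f_0\|_\infty\to0$ and
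\begin{equation}\label{eqDirect}
\sqrt n\,(f_{\vartheta,\omega}/f^\circ_{\vartheta,\omega}-1)\longrightarrow\sum_i\vartheta_is_i\quad\text{boundedly and in }\LL_2 .
\end{equation}

\medskip\noindent\textbf{Control over means.}
For every bounded $u$,
\begin{equation}\label{eqMeans}
n\EE_\omega(P^\circ_{\vartheta,\omega}u-P_0u)^2\longrightarrow0 .
\end{equation}
To see this, expand the product of the factors. A term takes perturbation $i$ from some set $F_i$ of responses in its set $A_i$. If every $F_i$ is empty or equal to $A_i$, the term is $f_0$, or has been subtracted, or is $O(1/n)$. Otherwise some $1_{F_i}$ is non-constant on the children in $A_i$ of some covariate $v$. By \eqref{eqChar}, the values of the term at two points are then orthogonal unless the points share a coarse $v$-cell. Its integral against $u$ therefore has second moment $O(\max_j\epsilon_j^2/k)=o(1/n)$.

\medskip\noindent\textbf{Control over the hidden signs.}
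Let $\mathbb P^\circ_\vartheta=\EE_\omega(P^\circ_{\vartheta,\omega})^{\otimes n}$. We claim that
\begin{equation}\label{eqTV}
\|\mathbb P^\circ_\vartheta-\mathbb P^\circ_{\vartheta'}\|_{\mathrm{TV}}\longrightarrow0\quad\text{for all }\vartheta,\vartheta'.
\end{equation}
It suffices to change one sign $\vartheta_i$ of the third form. Make this sign fair, and condition on the covariates and on all the other perturbations. The density of $X_\nu$ is bounded below and has the form $\sum_{F\subseteq A}b_{\nu,F}\sigma_F(Z_\nu)$, with $|b_{\nu,F}|\leq C\prod_{j\in F}\epsilon_j$. Because of the subtraction,
\[
b_{\nu,A}=n^{-1/2}\prod_{j\in A}\alpha_j\chi_j\Bigl(\prod_{j\notin A}f_j-\prod_{j\notin A}f_{0,j}\Bigr)=o(n^{-1/2}),
\]
where the $f_j$ are the perturbed factors. So Proposition \ref{propErase} applies, with probabilities $\pi_F$ as in Lemma \ref{lemParity}. By \eqref{eqChar}, the revealed parities are independent of $\vartheta_i$ unless there is an odd balanced set. By Lemma \ref{lemParity}, the mutual information between $\vartheta_i$ and the sample tends to zero. Pinsker's inequality gives \eqref{eqTV}.

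\medskip\noindent\textbf{The limit experiment.}
Take for $(s_i)$ a list containing $N$ copies of $\tau$ times each summand of $s$. For each $t$ in the grid $\tau\{-N,-N+2,\dots,N\}$, choose $\vartheta$ with $\sum_i\vartheta_is_i=ts$. Put $\Delta_n=\sqrt nP_ns$, and consider the joint law of $\omega$ and a sample from $f^\circ_{\vartheta,\omega}$. By \eqref{eqDirect}, \eqref{eqMeans} and a Taylor expansion, $\Delta_n$ converges in law to $N(0,P_0s^2)$, and
\[
\sum_\nu\log\frac{f_{\vartheta,\omega}}{f^\circ_{\vartheta,\omega}}(Y_\nu)=t\Delta_n-\tfrac12t^2P_0s^2+o_p(1),\qquad
\sqrt n(P_{\vartheta,\omega}g-P_0g)=tP_0(gs)+o_p(1).
\]
Given estimators $T$, every subsequence has a further subsequence along which $(\sqrt n(T-P_0g),\Delta_n)$ converges in law on $[-\infty,\infty]\times\mathbb R$. By \eqref{eqTV}, the limit $(U,\Delta)$ is the same for all $t$. By the portmanteau theorem, the normalised risk under the prior indexed by $t$ has lower limit at least
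\[
\EE\bigl[\exp(t\Delta-\tfrac12t^2P_0s^2)\{U-tP_0(gs)\}^2\bigr].
\]
This is the risk of a randomised estimator of $tP_0(gs)$ from one observation of $N(tP_0s^2,P_0s^2)$. As $\tau\to0$ and $N\tau\to\infty$, the minimax risk of this normal problem over the grid tends to $\{P_0(gs)\}^2/P_0s^2$; see \cite[Chapter 8]{vdV}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corProj}]
If $\mu$ has mass one, the minimiser of \eqref{eqProj} over the affine hull of $\Delta^S$ is $\mu\mathbf g$, for a fixed vector $\mathbf g$ of bounded functions. The vector $\pi(\mu)$ is the nearest point of $\Delta^S$ to $\mu\mathbf g$ in the Gram norm. Near $f_0$ we have $\pi(P)=P\mathbf g$, so Theorem \ref{thmLower} applies. Also $\pi(\widehat P)=\widehat P\mathbf g$ with probability tending to one, and $n|\pi(\widehat P)-\pi(P)|^2\leq Cn|\widehat P\mathbf g-P\mathbf g|^2$ always. The last quantity is asymptotically uniformly integrable by Theorem \ref{thmUpper}, because $\mathbf g_f^+$ is uniformly bounded. The two estimators therefore have the same limiting risk.
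\end{proof}

\begin{proof}[Proof of Proposition \ref{propPoly}]
Put $D=n^\delta$ and choose $\xi$ with $2/m+\delta<\xi<\gamma/m$. Use hidden signs on $A=\{1,\dots,m\}$ with $M=\emptyset$, $\vartheta=1$ and $k\asymp n^\xi$. Let $\epsilon^m=\tau/\sqrt n$. For $0\leq i\leq N$, obtain $f^{(i)}$ by adding $i$ independent copies of $(\epsilon a\chi_j\sigma_j)_{j\in A}$ to the response factors of $f_0$. Since $\xi<\gamma/m$, we have $f^{(i)}\in\cF_\rho$ for large $n$. By \eqref{eqChar}, the prior mean of $\sqrt nP^{(N)}g$ tends to $N\tau$.

Condition on $f^{(i-1)}$, and average the likelihood ratio of $f^{(i)}$ to $f^{(i-1)}$ over the $i$th copy. By \eqref{eqChar}, the result is the sum, over sets $\cS$ with nonempty types $F_\nu$, of
\[
1\{\cS\text{ is balanced}\}\prod_{\nu\in\cS}\prod_{j\in F_\nu}\frac{\epsilon a\chi_j}{f_j^{(i-1)}}(Y_\nu).
\]
Under $f^{(i-1)}$ and given the covariates, the ratios are independent and centred, with second moments at most $\{1+o(1)\}\epsilon^2$. So the terms are orthogonal, and those with $|\cS|>D$ are orthogonal to $T$.

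For a covariate $v$, let $r_v$ count the members of $\cS$ whose type contains exactly one child of $v$. Balance requires these members to pair up within cells. When $|\cS|\leq D$, this has probability at most $(D/k)^{r_v/2}$, independently over $v$. Moreover $\sum_vr_v=\sum_\nu|F_\nu|(m-|F_\nu|)$. The terms with $1\leq|\cS|\leq D$ therefore have total squared norm at most
\[
\exp\Bigl[\{1+o(1)\}\sum_{F\neq\emptyset}n\epsilon^{2|F|}(D/k)^{|F|(m-|F|)/2}\Bigr]-1=e^{\tau^2}-1+o(1).
\]
Here $F=A$ contributes $\tau^2$, and every other $F$ contributes $O\{(n^{2/m}D/k)^{(m-|F|)/2}\}=o(1)$.

Let $R$ be the lower limit of the normalised maximum risk, and pass to a subsequence attaining it. By the Cauchy--Schwarz inequality, each copy changes the mean of $\sqrt nT$ by at most $\{R(e^{\tau^2}-1)\}^{1/2}+o(1)$. The normalised bias at $i=0$ and at $i=N$ is at most $\sqrt R+o(1)$. Hence
\[
N\tau\leq2\sqrt R+N\{R(e^{\tau^2}-1)\}^{1/2}.
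\]
Letting $N\to\infty$ and then $\tau\to0$ gives $R\geq1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propXOR}]
Choose $2/3<\xi<\min\{1,\gamma/m\}$ and $k\asymp n^\xi$. Fix $t\in\mathbb R$, and use one copy of the preceding perturbation with $\epsilon^m=|t|/\sqrt n$ and $\vartheta$ the sign of $t$. With $\chi=\prod_j\chi_j$, the density is
\[
f_\omega=1+n^{-1/2}tg\chi+\sum_{\emptyset\neq F\subsetneq A}b_F(x,z)\prod_{v\in\partial F}\omega_v(z_v).
\]
Here $\partial F$ is the set of covariates with exactly one child in $F$, and $\omega_v$ is the common sign of the two children of $v$. The $b_F$ are known, are $o(1)$, and integrate to zero in $x$. Note that $|\partial F|\geq3$, that $f_\omega\in\cF_\rho$ for large $n$, and that $\sqrt nP_\omega g=t\int\chi\to t$.

We simulate a sample from $f_\omega$ using $Cn$ noisy 3-XOR samples on $(d+1)k$ indices. Since $\xi>2/3$, this number is within the range of Condition \ref{condXOR}. Split the indices into groups of size $k$, one for the cells of each covariate and a spare group $*$.

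To generate an observation, choose $F$ uniformly among the $2^m-2$ nonempty proper subsets, and write $\partial F=\{v_1,\dots,v_r\}$. If $r=3$, take an unused sample whose indices lie in the groups $(v_1,v_2,v_3)$. Otherwise take $r-2$ unused samples with group patterns
\[
(v_1,v_2,*),\ (*,v_3,*),\ \dots,\ (*,v_{r-1},v_r),
\]
each after the first being the next available one that begins with the index on which its predecessor ended. Since $n/k$ is a positive power of $n$, Chernoff's bound shows that, for $C$ large, no list of samples is exhausted with probability tending to one.

Draw $Z$ uniformly within the selected cells, and uniformly in the other covariates. Then $Z$ is uniform. The spare signs cancel in the product $y$ of the labels, so $y$ has conditional mean $2^{2-r}\prod_{v\in\partial F}\omega_v(Z_v)$. Draw $X$ from
\[
1+n^{-1/2}tg\chi+(2^m-2)2^{r-2}\,y\,b_F ,
\]
which is a density for large $n$. Given the secret, the observations are independent with density $f_\omega$. If instead the labels are fair, they are independent with density $1+n^{-1/2}tg\chi$. The rounded observations can be generated by a circuit of polynomial size, with total variation error $o(1)$.

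By Condition \ref{condXOR}, for each fixed $B$ the expectations of $\min\{(\sqrt nT-t)^2,B\}$ in these two cases differ by $o(1)$. The family $1+n^{-1/2}tg\chi$ is locally asymptotically normal with unit information. By the local asymptotic minimax theorem \cite[Chapter 8]{vdV}, the lower limit of the largest such expectation over a finite set of $t$ exceeds any given number below one, provided that $B$ and the set are large enough.
\end{proof}

\end{document}
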